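# Resolution Limits of 20 Questions Search for Moving Targets: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhou and Hero on the best resolution with which $n$ non-adaptive noisy queries can track a target of speed at most $v_+$. The theorem is false as printed, so we give an elementary proof of a corrected version, together with counterexamples. With random queries, and with the error measured between actual locations, we prove the first-order assertion for every channel. We also prove the achievability half of the second-order assertion for every channel, with remainder $O(\log n)$ in place of $O(\max\{nv_+,\log n\})$. The second-order converse fails for the channel that Zhou and Hero use as their example. We prove it for measurement-independent noise, and for regular measurement-dependent noise when the queries are independent and unbiased.

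**Keywords:** Measurement-dependent noise, moving target, non-adaptive search, second-order asymptotics, strong converse

## 1. Introduction

In the noisy game of 20 questions, which goes back to Rényi and Ulam, a questioner locates a hidden point by asking whether it belongs to sets of the questioner's choice. The answers come from an oracle through a noisy channel. A procedure is non-adaptive if all the sets are chosen before any answer arrives. Kaspi, Shayevitz and Javidi [5] let the noise depend on the size of the queried set, and let the point move with an unknown constant velocity. They studied the decay rate of the resolution when the error probability vanishes.

Zhou and Hero [1, Theorem 1] stated a refinement for a fixed error probability $\varepsilon$ and a target in $[0,1]^d$. Let $\delta^*$ be the minimal resolution and put $L^*=-2d\log\delta^*$. For $nv_+=O(n^\nu)$, their theorem asserts that

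$$L^*=nC+O(nv_+)\qquad\text{if }\nu\in[\tfrac12,1),\tag{A}$$

$$L^*=nC+\sqrt{n\mathrm V_\varepsilon}\,\Phi^{-1}(\varepsilon)+O(\max\{nv_+,\log n\})\qquad\text{if }\nu\in[0,\tfrac12),\tag{B}$$

where $C$ and $\mathrm V_\varepsilon$ are the capacity and the dispersion of the channel. We read (A) as a statement about $nv_+=\Omega(\sqrt n)$, since at lower speeds it contradicts (B).

### 1.1 Main Contributions

Under the literal definitions of [1], both (A) and (B) are false (Proposition 2). We therefore measure the error between actual locations, as the journal version [2] does, and allow random queries, as [5] does. For every channel we prove

$$nC+\sqrt{n\mathrm V_\varepsilon}\,\Phi^{-1}(\varepsilon)-O(\log n)\;\le\;L^*\;\le\;nC+O(\sqrt n+1/v_+).$$

This gives all of (A) and the achievability half of (B), with improved remainders. The term $1/v_+$ cannot be removed, and for this reason (B) fails in general. We then prove (B), with remainder $O(\log n)$, under either a restriction on the channel or a restriction on the queries. Apart from textbook facts, the only result we use is the Berry–Esseen theorem.

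### 1.2 Comparison with Most Related Works

The closest proofs are those of Zhou and Hero [2] and of Sun *et al.* [4]; see [3] for a survey and [6] for stationary targets. Their achievability proofs rely on a count of quantized trajectories adapted from [5]. Because their queries have random sizes, they also need a concentration bound and a change of channel. Our queries have a fixed size, and our estimator searches a plain grid of initial locations and velocities, so none of these three steps is needed.

The converse proofs in [2], [4] quantize the target and reduce the problem to channel coding. We replace this reduction with a volume bound. Our converse for (A) also has a variance estimate, which accounts for the dependence between the answers at different times.

Several ideas are borrowed. Random dithering, and the observation that two distinct trajectories rarely meet, come from [5], [2]. Threshold decoding is classical [7] and is applied to moving targets in [4]. Lemma 4 is the information-spectrum bound of [8] in a small-ball form, as in [9]. Theorem 1(ii) is an analogue of Strassen's theorem [10], and its proof uses a two-point version of the net of output distributions in [11]. Our first two counterexamples adapt known effects of cost constraints: an average cost constraint destroys the strong converse [12, Theorem 77], and a per-codeword constraint leads to a conditional variance [13].

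## 2. Problem Formulation

### Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $D(\cdot\|\cdot)$ for relative entropy. Logarithms are natural, and $\Phi$ is the standard Gaussian distribution function. The dimension $d$, the channel and $\varepsilon\in(0,1)$ are fixed, $z=\Phi^{-1}(\varepsilon)$, and $n$ is large.

### 2.1 System Model

A *state* $\theta=(\mathbf s,\mathbf v)\in[0,1]^d\times[-v_+,v_+]^d$ consists of an initial location and a velocity. The target reflects at the boundary of the cube, so its location at time $t$ is

$$\ell_t(\theta)=\rho(\mathbf s+t\mathbf v),\qquad \rho(x)=\operatorname{dist}(x,2\mathbb Z),$$

with $\rho$ applied to each coordinate. At time $t\in[n]$ we query a measurable set $\mathcal A_t\subseteq[0,1]^d$, whose Lebesgue measure we denote by $p_t$. The correct answer is $X_t(\theta)=\mathbb 1\{\ell_t(\theta)\in\mathcal A_t\}$.

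### 2.2 The Measurement-Dependent Channel

Given the state and the queries, the responses $Y_1,\dots,Y_n$ are independent, take values in a finite alphabet, and satisfy $Y_t\sim W_{p_t}(\cdot|X_t)$. Here $W_p$ is the channel $P^{f(p)}_{Y|X}$ of [1]. In place of the Lipschitz conditions of [1], we assume only that $p\mapsto W_p$ is continuous on $[0,1]$.

### 2.3 Definition of the Fundamental Limit

A *procedure* draws a seed $\omega$ independently of the state, chooses all the queries as (jointly measurable) functions of $\omega$, and computes an estimate $\hat\Theta$ from $(\omega,Y^n)$. Put

$$\operatorname{err}(\theta,\theta')=\max_{t=0,\dots,n}\|\ell_t(\theta)-\ell_t(\theta')\|.$$

The procedure *achieves resolution* $\delta$ if $\Pr\{\operatorname{err}(\Theta,\hat\Theta)>\delta\}\le\varepsilon$ for every prior density of the state $\Theta$. We let $\delta^*$ be the infimum of the achievable resolutions and $L^*=-2d\log\delta^*$.

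The queries are *independent* if $\mathcal A_1,\dots,\mathcal A_n$ are generated from independent seeds; this includes all deterministic queries. They are *unbiased* if $\Pr\{u\in\mathcal A_t\mid p_t\}=p_t$ for every point $u$ and every $t$. The random-coding queries of [2], [4], [6] have both properties.

## 3. Main Results and Discussions

### 3.1 Preliminaries

For $a,p\in[0,1]$, define

$$Q_{a,p}=(1-a)W_p(\cdot|0)+aW_p(\cdot|1),\qquad \imath_{a,p}(x;y)=\log\frac{W_p(y|x)}{Q_{a,p}(y)}.$$

Let $(X,Y)\sim\mathrm{Bern}(a)\times W_p$. Since $\imath_{a,p}(x;y)\le-\log\Pr\{X=x\}$ and $\mathbb E e^{-\imath_{a,p}(X;Y)}\le1$, we have

$$\Pr\{|\imath_{a,p}(X;Y)|>r\}\le3e^{-r}.\tag{1}$$

In particular, each moment is bounded uniformly in $(a,p)$. Denote the mean by $I(a,p)$. When $a=p$, denote the mean by $I(p)$ and the variance by $\mathrm V_p$; both are continuous in $p$.

Let $C=\max_pI(p)$. We assume $C>0$, since otherwise the responses are independent of the state. The set $\mathcal P_{\rm ca}$ of maximizers then lies in $(0,1)$. Let $\mathrm V_-$ and $\mathrm V_+$ be the minimum and maximum of $\mathrm V_p$ on $\mathcal P_{\rm ca}$. Put $\mathrm V_\varepsilon=\mathrm V_-$ if $\varepsilon<1/2$ and $\mathrm V_\varepsilon=\mathrm V_+$ otherwise. This is the convention of [4], [6]; the two cases are interchanged in [1]. Finally, let

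$$\Lambda=nC+z\sqrt{n\mathrm V_\varepsilon}.$$

We call the channel *regular* if, for some constant $K$ and all $p$,

$$\sqrt{\mathrm V_-}-K\sqrt{C-I(p)}\le\sqrt{\mathrm V_p}\le\sqrt{\mathrm V_+}+K\sqrt{C-I(p)}.\tag{2}$$

This holds if $I$ decreases at least quadratically away from $\mathcal P_{\rm ca}$ and $\sqrt{\mathrm V_p}$ is Lipschitz near $\mathcal P_{\rm ca}$.

### 3.2 Second-Order Asymptotics

**Theorem 1.** *Suppose that $v_+=o(1)$ and that $v_+\ge n^{-b}$ for some constant $b$.*

*(i) For every channel,*

$$\Lambda-O(\log n)\le L^*\le nC+O(\sqrt n+1/v_+).$$

*The lower bound is attained by independent unbiased queries. In particular, if $nv_+=\Omega(\sqrt n)$, then $L^*=nC+O(\sqrt n)$ and (A) holds.*

*(ii) If $W_p$ does not depend on $p$, then $L^*=\Lambda+O(\log n)$.*

*(iii) If the channel is regular and only independent unbiased queries are allowed, then $L^*=\Lambda+O(\log n)$. For $\varepsilon\ge1/2$, the same holds with all independent queries allowed.*

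Parts (i) and (ii) also hold for deterministic queries that may be chosen for the given prior, with $\delta^*$ evaluated at the worst prior. Indeed, for each prior some value of the seed does at least as well as the average, and the two upper bounds use only the uniform prior.

The next result explains why the statement in [1] has to be changed. The *example channel* is the one in [1, Fig. 1]: the binary symmetric channel with crossover probability $0.1+0.4p$.

**Proposition 2.** *In (a)–(c), let $v_+$ be as in Theorem 1. Below, $c$ denotes a positive constant.*

*(a) For the example channel and every $\varepsilon$, we have $L^*\ge nC+c\min\{n,1/v_+\}-O(\sqrt n)$. Hence (B) fails for every $\nu<1/2$.*

*(b) For the example channel and $\varepsilon>1/2$, if only deterministic queries are allowed, then $L^*\le\Lambda-c\sqrt n$. Hence (B) fails for these too.*

*(c) Suppose that the error is measured between the unreflected positions $\mathbf s+t\mathbf v$, as in [1, Definition 2]. Then $\delta^*\ge nv_+/2$ for every channel and every $\varepsilon<1/2$. Hence both (A) and (B) fail.*

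*(d) If $0<v_+\le1/n$, then $L^*\ge\Lambda+d\min\{\log(1/v_+),\sqrt n\}-O(\log n)$ for every channel. Hence (B) requires a polynomial lower bound on $v_+$.*

The proof is in the Appendix. By (a), no converse argument that uses only the uniform prior can establish (B) for general channels.

## 4. Proof of Theorem 1

We use the Berry–Esseen theorem in the following form. The $\alpha$-quantile of $Z$ is $\inf\{x:\Pr\{Z\le x\}\ge\alpha\}$.

**Lemma 3.** *Let $Z$ be a sum of $n$ independent variables $\xi_t$ with $|\xi_t|\le B$, and let $Z$ have mean $\mu$ and variance $\sigma^2$. If $\alpha=\varepsilon+O(n^{-1/2})$, then the $\alpha$-quantile of $Z$ is $\mu+z\sigma+O(B)$.*

*Proof.* For $\sigma>0$, the Berry–Esseen theorem [14, Section XVI.5] states that

$$\sup_x|\Pr\{Z\le\mu+\sigma x\}-\Phi(x)|\le6\sigma^{-3}\sum_t\mathbb E|\xi_t-\mathbb E\xi_t|^3\le12B/\sigma.$$

If $\sigma/B$ exceeds a large constant, the quantile is therefore $\mu+\sigma\big(z+O(n^{-1/2}+B/\sigma)\big)$, and $\sigma\le B\sqrt n$ gives the claim. Otherwise $\sigma=O(B)$, and the quantile is $\mu+O(B)$ by Chebyshev's inequality. ∎

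### 4.1 Achievability

Fix $p\in\mathcal P_{\rm ca}$ with $\mathrm V_p=\mathrm V_\varepsilon$. Write $\imath=\imath_{p,p}$ and $\kappa=1/\min\{p,1-p\}$. Let $\gamma$ be the $(\varepsilon-n^{-1/2})$-quantile of a sum of $n$ independent copies of $\imath(X;Y)$. By Lemma 3, $\gamma=\Lambda+O(1)$. Set

$$M=\lfloor n^{-4}e^{\gamma/(2d)}\rfloor,\qquad N=n^3M,\qquad\delta=6n/M.$$

Since $-2d\log\delta=\Lambda-O(\log n)$, it suffices to achieve resolution $\delta$.

**Queries.** The $n$ queries are independent copies of the following random set $\mathcal A$. Draw $U$ uniformly from $[0,1)$ and cut each axis at the points $(k+U)/M$, $k\in[M-2]$. This divides the cube into cells with sides between $1/M$ and $2/M$. Independently for each cell, join the two ends of its first side to form a circle, and place at a uniformly random position an arc covering a fraction $p$ of the circle. A point of the cell belongs to $\mathcal A$ if its first coordinate lies on the arc. This set has three properties.

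- **(Q1)** It has measure exactly $p$ and contains each point with probability $p$.
- **(Q2)** If $\|u-u'\|>2/M$, the events $u\in\mathcal A$ and $u'\in\mathcal A$ are independent. Indeed, for every $U$ the two points lie in different cells.
- **(Q3)** It contains exactly one of $u,u'$ with probability at most $(d+2)M\|u-u'\|$. Indeed, a cut on one of the $d$ axes, or one of the two ends of an arc, must fall between the points.

**Estimator.** Let $\mathcal G$ be the set of states whose coordinates are multiples of $1/N$, so that $|\mathcal G|=O(N^{2d})$. Say that $\theta'\in\mathcal G$ *passes* if $\sum_t\imath(X_t(\theta');Y_t)\ge\gamma$. Output any state that passes, or an arbitrary state if none does.

Fix the true state $\theta$. By (Q1), the pairs $(X_t(\theta),Y_t)$ are i.i.d. with law $\mathrm{Bern}(p)\times W_p$.

**Some state passes.** Round $\theta$ toward zero to get $\theta_0\in\mathcal G$, so that $\operatorname{err}(\theta,\theta_0)\le(n+1)/N$. By (Q3), the two states have the same $n$ answers except with probability $O(n^2M/N)=O(1/n)$. Hence $\theta_0$ fails to pass with probability at most $\varepsilon-n^{-1/2}+O(1/n)$.

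**No far state passes.** Call $\theta'\in\mathcal G$ *far* if $\operatorname{err}(\theta,\theta')>\delta$. Call $t\in[n]$ a *meeting* of $\theta'$ if $\|\ell_t(\theta)-\ell_t(\theta')\|\le2/M$. The variables $e^{\imath(X_t(\theta');Y_t)}$ are independent and at most $\kappa$. By (Q2), they have mean $1$ unless $t$ is a meeting. By Markov's inequality, a state with $k$ meetings passes with probability at most $\kappa^ke^{-\gamma}$.

To count meetings, note that $|\rho(x)-\rho(x')|=\min_\pm\operatorname{dist}(x\pm x',2\mathbb Z)$. So at a meeting $t$, each coordinate $j$ has a *label*, consisting of a sign and an even integer $m$, such that

$$|(s_j\pm s_j')+t(v_j\pm v_j')-m|\le2/M.\tag{3}$$

This has two consequences.

1. *A far state has at most $2nv_++4$ meetings.* For a given $\theta'$, $j$ and sign, at most $nv_++2$ values of $m$ can occur in (3). If a label occurs twice in coordinate $j$, then $|v_j\pm v_j'|\le4/M$, so the $j$-th coordinates of the two locations stay within $(4n+2)/M\le\delta$ at all times $0,\dots,n$. A far state therefore has a coordinate in which no label repeats.

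2. *Only $O(n^{10}N^{2d-2})$ states have more than two meetings.* Such a state has two meetings $t_1\ne t_2$ with the same sign in coordinate $1$. There are $O(n^4)$ choices for these times and their labels. For each choice, (3) leaves $O(n^3)$ values for each of $s_1'+t_1v_1'$ and $s_1'+t_2v_1'$, and these two numbers determine $(s_1',v_1')$.

Since $N$ grows exponentially and $nv_+=o(n)$, the probability that some far state passes is

$$O\Big(N^{2d}e^{-\gamma}\big(\kappa^2+n^{10}N^{-2}\kappa^{2nv_++4}\big)\Big)=O(N^{2d}e^{-\gamma})=O(n^{-2}).$$

For every $\theta$, the total error probability is thus at most $\varepsilon-n^{-1/2}+O(1/n)\le\varepsilon$. This proves the lower bounds in (i), (ii) and (iii). ∎

### 4.2 A Non-Asymptotic Converse

In the rest of Section 4, we fix a procedure that achieves resolution $\delta$, put $L=-2d\log\delta$, and let $\Theta=(\mathbf S,\mathbf V)$ be uniform. We abbreviate $\ell_t(\Theta)$ and $X_t(\Theta)$ to $\ell_t$ and $X_t$.

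Negating a pair $(s_j,v_j)$ does not change the trajectory. So the joint law of the locations is unchanged if $\mathbf S$ is taken uniform on $[-1,1]^d$, a full period of $\rho$. In particular, each $\ell_t$ is uniform on the cube.

**Lemma 4.** *Let $R_1,\dots,R_n$ be distributions on the response alphabet that depend only on the seed. For every $\gamma$,*

$$\Pr\Big\{\operatorname{err}(\Theta,\hat\Theta)\le\delta,\ \sum_t\log\frac{W_{p_t}(Y_t|X_t)}{R_t(Y_t)}\le\gamma\Big\}\le(4/v_+)^de^{\gamma-L}.$$

*Proof.* On this event, $\prod_tW_{p_t}(Y_t|X_t)\le e^\gamma\prod_tR_t(Y_t)$. So its probability is at most $e^\gamma$ times the probability of success when the responses are drawn from $\prod_tR_t$ instead. In that experiment $\hat\Theta$ is independent of $\Theta$. Given $\hat\Theta$, accuracy at time $0$ confines each $S_j$ to a set of measure at most $2\delta$. Given also $S_j$, accuracy at time $1$ confines $V_j$ to a set of measure at most $4\delta$, because $v_+\le1$. Success therefore has probability at most $(4\delta^2/v_+)^d$. ∎

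Since $v_+\ge n^{-b}$, a suitable choice $\gamma=L-O(\log n)$ makes this bound smaller than any prescribed power of $1/n$. The three upper bounds of Theorem 1 come from three choices of $R_t$.

### 4.3 Converse for Part (i)

Fix a seed for which the error probability under the uniform prior is at most $\varepsilon$. Divide the cube into subcubes of side $1/H$, where $H=\lceil v_+^{-2d}\rceil=n^{O(1)}$. Let $a_t(u)$ be the fraction of the subcube containing $u$ that is covered by $\mathcal A_t$, and put

$$Z=\sum_t\imath_{a_t(\ell_t),p_t}(X_t;Y_t).$$

In each plane $(s_j,v_j)$, only $O(n^2H)$ of the lines $s_j+tv_j\in H^{-1}\mathbb Z$ meet the range of states, and they cut it into $n^{O(1)}$ regions. So, outside a null set, the target visits one of $n^{O(1)}$ sequences of subcubes. Apply Lemma 4 to each sequence, with the corresponding distributions $R_t=Q_{a_t,p_t}$, and add the bounds. This gives $\Pr\{Z\le L-O(\log n)\}\le\varepsilon+o(1)$. By Chebyshev's inequality,

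$$L\le\mathbb EZ+O\big(\sqrt{\operatorname{Var}Z}+\log n\big).\tag{4}$$

Given the subcube containing $\ell_t$, the answer $X_t$ is $\mathrm{Bern}(a_t(\ell_t))$. Hence the terms of $Z$ have bounded second moments by (1). Moreover, the mean of the $t$-th term given $\Theta$ has the form $F_t(\ell_t)+r_t(\ell_t)$, where $F_t(u)=I(a_t(u),p_t)$, and $r_t$ has mean zero on each subcube and bounded $L^2$ norm. The terms are independent given $\Theta$, so

$$\operatorname{Var}Z\le O(n)+2\operatorname{Var}\sum_tF_t(\ell_t)+2\operatorname{Var}\sum_tr_t(\ell_t).$$

**Dependence over time.** For $h_1,\dots,h_n\in L^2([0,1]^d)$, expand $h_t(\rho(x))=\sum_{k\in\mathbb Z^d}\hat h_t(k)e^{\mathrm i\pi\langle k,x\rangle}$. Then

$$\operatorname{Var}\sum_th_t(\ell_t)=\sum_{k\ne0}\mathbb E\Big|\sum_t\hat h_t(k)e^{\mathrm i\pi t\langle k,\mathbf V\rangle}\Big|^2\le\sum_t\sum_{k\ne0}\Big(1+\frac1{\|k\|v_+}\Big)|\hat h_t(k)|^2.\tag{5}$$

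The equality is Parseval's identity in $\mathbf S\in[-1,1]^d$. For the inequality, one of the independent summands of $\langle k,\mathbf V\rangle$ is uniform on an interval of length $2\|k\|v_+$. So $\langle k,\mathbf V\rangle \bmod 2$ has density at most $1+1/(\|k\|v_+)$ relative to the uniform law, under which the functions $x\mapsto e^{\mathrm i\pi tx}$ are orthonormal.

Since $r_t$ has mean zero on each subcube, $\hat r_t(k)=O(\|k\|/H)$. For $h_t=r_t$, the frequencies with $\|k\|\le1/v_+$ therefore contribute $O(nv_+^{-d-3}H^{-2})=O(n)$ to (5). The other frequencies have weight at most $2$ and also contribute $O(n)$. For $h_t=F_t$, we bound every weight by $2/v_+$. Thus

$$\operatorname{Var}Z\le O(n)+\frac4{v_+}\sum_t\operatorname{Var}F_t(\ell_t).\tag{6}$$

**Variance is paid for in the mean.** We claim that

$$\operatorname{Var}F_t(\ell_t)=O\big(C-\mathbb EF_t(\ell_t)\big).\tag{7}$$

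Write $p=p_t$ and $D_x=D(W_p(\cdot|x)\|Q_{p,p})$. Expanding the logarithms gives

$$I(a,p)-I(p)=(a-p)(D_1-D_0)-D(Q_{a,p}\|Q_{p,p})\qquad(0<p<1).\tag{8}$$

We have $\mathbb Ea_t(\ell_t)=p$, so $\mathbb EF_t(\ell_t)\le I(p)$ by concavity of $I(\cdot,p)$. If $I(p)<C/2$, then (7) follows from $0\le F_t\le\log2$.

On the compact set $\{p:I(p)\ge C/2\}$, the value $p$ stays away from $0$ and $1$, and the two rows of $W_p$ stay apart. So the divergences in (8) are bounded, and Pinsker's inequality gives $(a-p)^2=O(D(Q_{a,p}\|Q_{p,p}))$. Hence $(I(a,p)-I(p))^2=O(D(Q_{a,p}\|Q_{p,p}))$. For $a=a_t(\ell_t)$, (8) shows that this divergence has mean $I(p)-\mathbb EF_t(\ell_t)$. This proves (7).

Finally, put $\Delta=nC-\mathbb EZ=\sum_t(C-\mathbb EF_t(\ell_t))\ge0$. By (4), (6) and (7),

$$L\le nC-\Delta+O\big(\sqrt n+\sqrt{\Delta/v_+}\big)\le nC+O(\sqrt n+1/v_+).\qquad∎$$

### 4.4 Converse for Part (ii)

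The channel $W$ is now fixed, so we drop the second subscript of $Q$ and $\imath$. Take $p\in\mathcal P_{\rm ca}$ with $\mathrm V_p=\mathrm V_\varepsilon$. Since $a=p$ maximizes (8), and the last term of (8) is $O((a-p)^2)$, we have $D_0=D_1=C$.

Let $\eta=\lambda/\sqrt n$, with a constant $\lambda$ to be chosen, and let $Z^\pm=\sum_t\imath_{p\pm\eta}(X_t;Y_t)$. By Lemma 4, $\Pr\{\min(Z^+,Z^-)\le\gamma\}\le\varepsilon+1/n$ for some $\gamma=L-O(\log n)$. The same bound holds conditionally on some value $x^n$ of $X^n$. Condition on this value, so that the responses are independent, and put $m=\sum_t(x_t-p)$.

Let $\sigma_x^2$ be the variance of $\imath_p(x;Y)$ for $Y\sim W(\cdot|x)$. Since $D_0=D_1$, we have $\mathrm V_p=(1-p)\sigma_0^2+p\sigma_1^2$. So $\sum_t\imath_p(x_t;Y_t)$ has mean $nC$ and variance $n\mathrm V_p+m(\sigma_1^2-\sigma_0^2)$. Its standard deviation is $\sqrt{n\mathrm V_p}+O(|m|/\sqrt n)$; if $\mathrm V_p=0$, it is zero.

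Replacing $p$ by $p\pm\eta$ changes each term by $O(\eta)$, and hence changes the standard deviation by $O(\lambda)$. By Taylor expansion and the identity $W(\cdot|x)=Q_p+(x-p)(W(\cdot|1)-W(\cdot|0))$, it changes the mean by

$$\mp\eta Jm+O(\lambda^2),\qquad J=\sum_{y:\,Q_p(y)>0}\frac{(W(y|1)-W(y|0))^2}{Q_p(y)}>0.$$

Choose the sign that makes the first term nonpositive. Lemma 3 with $\alpha=\varepsilon+2/n$ gives

$$\gamma\le\Lambda-\lambda J|m|/\sqrt n+O(|m|/\sqrt n)+O(1+\lambda^2),$$

with implied constants independent of $\lambda$. For a large constant $\lambda$, this yields $L\le\Lambda+O(\log n)$. ∎

### 4.5 Converse for Part (iii)

Suppose that the queries are independent. Let $\xi_t$ be $\imath_{p_t,p_t}(X_t;Y_t)$ clipped to the interval $[-4\log n,4\log n]$, and let $Z=\sum_t\xi_t$. Given the seed, $X_t\sim\mathrm{Bern}(p_t)$. So by (1), clipping occurs with probability at most $3n^{-3}$ in total, and it changes the mean and variance of each term by $O(n^{-3})$. By Lemma 4, for some $\gamma=L-O(\log n)$,

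$$\Pr\{\operatorname{err}(\Theta,\hat\Theta)\le\delta,\ Z\le\gamma\}\le4n^{-3}.$$

The error probability is at most $\varepsilon$ for every prior density, and hence for almost every state. By Markov's inequality, $\Pr\{Z\le\gamma\mid\Theta=\theta\}\le\varepsilon+1/n$ for all $\theta$ outside a set of probability $4n^{-2}$.

Given $\Theta=\theta$, the $\xi_t$ are independent. Let $\mu(\theta)$ and $\sigma(\theta)$ be the mean and standard deviation of their sum. Outside the exceptional set, Lemma 3 gives $\gamma\le\mu(\theta)+z\sigma(\theta)+O(\log n)$. Both $\mu$ and $\sigma$ are $O(n\log n)$ everywhere, so averaging over $\theta$ gives

$$L\le nC-\Delta+z\,\mathbb E\sigma(\Theta)+O(\log n),\qquad\text{where now }\Delta=\sum_t\mathbb E[C-I(p_t)].\tag{9}$$

Let $\tau^2=\sum_t\operatorname{Var}\xi_t$. By Jensen's inequality and the law of total variance, $\mathbb E\sigma(\Theta)\le\tau$. For unbiased queries there is equality, because the law of $\xi_t$ given $\Theta=\theta$ does not depend on $\theta$. So $z\,\mathbb E\sigma(\Theta)\le z\tau$ whenever the queries are unbiased or $\varepsilon\ge1/2$. Furthermore,

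$$\tau^2=\sum_t\mathbb E\mathrm V_{p_t}+\sum_t\operatorname{Var}I(p_t)+o(1),$$

and the second sum is at most $\Delta$, since $0\le C-I\le1$. By (2) and Minkowski's inequality,

$$\sqrt{n\mathrm V_-}-O(1+\sqrt\Delta)\le\tau\le\sqrt{n\mathrm V_+}+O(1+\sqrt\Delta).$$

Thus (9) gives $L\le\Lambda-\Delta+O(\sqrt\Delta+\log n)\le\Lambda+O(\log n)$. ∎

*Remark.* Without regularity, (iii) holds with remainder $o(\sqrt n)$. By compactness, (2) holds up to any additive slack $\eta>0$ with some $K=K(\eta)$, and the slack adds at most $|z|\eta\sqrt n$ to the bound.

## 5. Conclusion

For random queries and the location error of [2], we proved assertion (A) of [1] and the achievability half of (B) for every channel. The converse half of (B) is false in general, and holds in the settings of Theorem 1(ii) and (iii). Two questions are not settled here. One is whether a single deterministic procedure attains the rate $C$ for all priors at once. The other is whether unbiasedness can be dropped from (iii) when $\varepsilon<1/2$.

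## Appendix: Proof of Proposition 2

**The example channel.** Let $h$ be the binary entropy, $q=0.1+0.4p$, and $\beta=Q_{p,p}(1)=0.1+1.2p-0.8p^2$. Then $I(p)=h(\beta)-h(q)$. For $p\ge0.4$ we have $I(p)\le\log2-h(0.26)<0.13<I(0.25)$. For $p\le0.4$ we have $\beta<1/2$, so

$$I''(p)\le-4(1.2-1.6p)^2+\frac{0.16}{q(1-q)}.$$

The right side is below $-2.07+1.78$ on $[0,0.3]$ and below $-1.25+0.94$ on $[0.3,0.4]$. Hence $I$ has a unique maximizer $p^*\in(0,0.4)$, and $I''(p^*)<0$.

Let $\mathrm U_p=\mathbb E\operatorname{Var}(\imath_{p,p}(X;Y)\mid X)$. At $p^*$ we have $D_1-D_0=(1-2q)\log\frac{1-\beta}\beta>0$, and therefore

$$\mathrm V_{p^*}-\mathrm U_{p^*}=p^*(1-p^*)(D_1-D_0)^2>0.\tag{10}$$

In particular $\sqrt{\mathrm V_p}$ is smooth near $p^*$, so this channel is regular.

**Proof of (a).** We give up on a small region at first, which makes the early queries smaller and less noisy. Let $k=\lceil4/\varepsilon\rceil$ and $m=\lfloor\min\{n,1/(kv_+)\}\rfloor$. Divide the cube into $k$ equal slabs along the first axis and pick one uniformly at random. At times $1,\dots,m$ the target visits at most two slabs, so it visits the chosen one with probability at most $\varepsilon/2$.

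Independently draw the queries of Section 4.1 with $p=p^*$. Each covers a part of the chosen slab of measure at least $p(1/k-4/M)\ge p/(2k)$. For $t\le m$, delete from this part a set of measure $p/(2k)$. The query then has measure $p'=p-p/(2k)$, and $I(p,p')>C$ because the crossover probability is strictly smaller.

The estimator computes $X_t(\theta')$ from the original sets, and uses $\imath_{p,p'}$ for $t\le m$. If the target avoids the slab up to time $m$, its answers are unchanged. So the analysis of Section 4.1 applies, with the channel $W_{p'}$ at the first $m$ times and with $\varepsilon/2$ in place of $\varepsilon$. By Lemma 3, the threshold is now $\gamma=nC+m(I(p,p')-C)-O(\sqrt n)$, which proves the bound. In the range of (B), $m=\Omega(n^{1-\nu})$ with $1-\nu>1/2$. ∎

**Proof of (b).** Deterministic queries are independent, so (9) applies. The state now determines $X_t$, and clipping does not increase a variance, so $\mathbb E\sigma(\Theta)^2\le\sum_t\mathrm U_{p_t}$. By (10) we can fix $\mathrm U'$ with $\mathrm U_{p^*}<\mathrm U'<\mathrm V_{p^*}$. By compactness, $\mathrm U_p\le\mathrm U'+K(C-I(p))$ for some $K$ and all $p$. Since $z>0$,

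$$L\le nC-\Delta+z\sqrt{n\mathrm U'+K\Delta}+O(\log n)\le nC+z\sqrt{n\mathrm U'}+O(\log n).\qquad∎$$

**Proof of (c).** Fix $n$ and a procedure. Let $\Theta$ be uniform on the states with $s_1\le\eta$ and $|v_1|\ge v_+/2$. Let $\Theta'$ be obtained from $\Theta$ by negating $V_1$; it has the same law. At time $t$, the two locations have first coordinates $\rho(tV_1+S_1)$ and $\rho(tV_1-S_1)$, and their other coordinates agree.

For $t\ge1$ the variable $tV_1$ has a bounded density, and translation is continuous in $L^1$. Hence, for each seed, the probability that $\Theta$ and $\Theta'$ give different answers to some query tends to $0$ as $\eta\to0$. By dominated convergence, the same holds on average over the seed.

However, the unreflected positions at time $n$ differ by $2n|V_1|\ge nv_+$. If $\delta<nv_+/2$, no estimate is accurate for both states. The error probability is then at least $1/2-o(1)$ as $\eta\to0$. ∎

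**Proof of (d).** Let $w=\max\{v_+,e^{-\sqrt n}\}$, and repeat Section 4.1 with $M=\lfloor n^{-4}w^{-1/2}e^{\gamma/(2d)}\rfloor$. That section did not use the lower bound on $v_+$. Since $Nw\ge1$, the grid has $O((N^2w)^d)=O(n^{-2}e^\gamma)$ points. Each far state has at most $2nv_++4\le6$ meetings, so some far state passes with probability $O(n^{-2})$. The resolution achieved satisfies $-2d\log\delta=\Lambda+d\log(1/w)-O(\log n)$. ∎
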